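\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}

\title{\bf A short proof of consistency and asymptotic normality of transformed-score estimators for the beta distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scores of power-transformed beta models lead to explicit estimators of the two shape parameters. Vila, Saulo, Quintino and Ramos proved that such estimators are strongly consistent and asymptotically normal under four conditions, and verified the conditions for a family indexed by $r>0$ when $\beta>1$. We give a short proof of both results. The rank condition and the domination condition turn out to be unnecessary in the general theorem. For the $r$-family, the main step is to show that a $2\times2$ determinant does not vanish, and we deduce this from the fact that $-\log(1-z)/z$ is increasing. No beta moment has to be evaluated. The argument covers all $\alpha,\beta>0$ and also shows that the estimating equations of the $r$-family have a unique solution for every nonconstant sample.
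\end{abstract}

\noindent{\bf Keywords.} Beta distribution $\cdot$ Chebyshev's integral inequality $\cdot$ Closed-form estimator $\cdot$ Stein identity.

\section{Introduction}

The likelihood equations of the beta distribution contain digamma functions and must be solved numerically. Estimators given by a formula are therefore useful, either on their own or as starting values. They are usually obtained from two estimating equations that are linear in the parameters. Their large-sample theory then rests on three facts: the equations are unbiased, their coefficients have finite variance, and the limiting system is nonsingular.

One source of linear equations is the score of an enlarged model, as in the work of \citet{YeChen} on the gamma distribution. For the beta distribution, \citet{Tamae} obtained explicit estimators by adjusting the score, and \citet{ChenXiao} used scores of generalized beta models. Proposition~2 of the latter paper gives existence for nonconstant samples, strong consistency and asymptotic normality for the case $r=1$ of the family studied below.

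A second source is integration by parts. Identities of Stein type for exponential families appear in \citet{Hudson}, and \citet{Arnold} derived moment estimators from them. The beta identity is treated by \citet{GoldsteinReinert} and \citet{Dobler}, and is used for estimation by \citet{Papadatos} and \citet{Ebner}. \citet{KumeWalker} relate such estimators to transformations of the data. The general limit theorems of \citet{Ebner} take the three facts above as hypotheses, so these must still be proved for each choice of equations.

The closest work is that of \citet{Vila}, who attach an estimator to a pair of transformations $(g_1,g_2)$. Their main result has two parts. Their Theorem~5.1 gives strong consistency and asymptotic normality under four conditions. Their Theorem~5.2 verifies these conditions for a family indexed by $r>0$, assuming $\beta>1$. The verification uses polygamma formulas and three integrability lemmas. For nonsingularity, it introduces a ratio of expectations $m(r)$, finds its limit as $r\downarrow0$, differentiates it under the integral sign, and applies Chebyshev's integral inequality under a tilted density to obtain $m'(r)>0$.

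In this paper, we prove both parts with $r$ held fixed. We keep the idea of using Chebyshev's inequality with the function $x/(1-x)$, which is due to \citet{Vila}, but apply it to the determinant itself. The simplifications are the following:
\begin{enumerate}[(a)]
\item the moment condition alone makes the equations unbiased, so no domination argument is needed for the limit theorem;
\item the rank condition follows by differentiating the linear system;
\item the coefficients of the $r$-family can all be written in terms of $L(z)=-\log(1-z)/z$, whose power series gives both the moment bounds and the sign of the determinant.
\end{enumerate}
Besides elementary analysis, we use only the strong law of large numbers, the central limit theorem and the delta method.

Section~\ref{sec:beta} fixes the notation. Section~\ref{sec:scores} proves that the estimating equations are unbiased, and Section~\ref{sec:family} describes the $r$-family. Section~\ref{sec:asymptotics} states and proves the two theorems. Section~\ref{sec:conclusion} closes the paper.

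\section{The Beta distribution and its power transformations}\label{sec:beta}

Throughout, $\bm\theta=(\alpha,\beta)^\top\in(0,\infty)^2$, and $X,X_1,X_2,\ldots$ are independent with density
\[
f(x)=\frac{x^{\alpha-1}(1-x)^{\beta-1}}{B(\alpha,\beta)},\qquad 0<x<1.
\]
For $j=1,2$, let $g_j$ be a twice continuously differentiable monotone bijection from an open interval $D_j\subset(0,\infty)$ onto $(0,1)$. The estimators involve division by $g_j'$, so we take $g_j'\ne0$; Remark~\ref{rem:zeros} shows that zeros can be allowed. Put
\[
w_j(x)=g_j'(t)\,t\log t,\qquad t=g_j^{-1}(x).
\]
For $p>0$, a change of variables shows that $Y_j=[g_j^{-1}(X)]^{1/p}$ has density
\begin{equation}\label{eq:density}
f_{Y_j}(y;\bm\theta,p)=p\,y^{p-1}|g_j'(y^p)|\,f(x)=\frac{|w_j(x)|f(x)}{y\,|\log y|},\qquad x=g_j(y^p),
\end{equation}
on $\{y>0:y^p\in D_j\}$, where the last expression requires $y\ne1$. The density is zero elsewhere.

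\section{Transformed scores and unbiased estimating equations}\label{sec:scores}

With $t=g_j^{-1}(x)$, the functions introduced by \citet{Vila} are
\begin{gather*}
h_{1j}(x)=\frac{w_j(x)}{x},\qquad
h_{2j}(x)=\frac{w_j(x)}{1-x},\qquad
h_{3j}(x)=\frac{g_j''(t)}{g_j'(t)}\,t\log t,\\[1mm]
h_{4j}(x)=h_{2j}(x)-h_{1j}(x),\qquad
h_{5j}(x)=\log t.
\end{gather*}
The chain rule gives $w_j'=1+h_{3j}+h_{5j}$, and $w_jf'/f=(\alpha-1)h_{1j}-(\beta-1)h_{2j}$. Hence
\begin{equation}\label{eq:stein}
U_j\equiv\alpha h_{1j}-\beta h_{2j}+1+h_{3j}+h_{4j}+h_{5j}=\frac{(w_jf)'}{f}.
\end{equation}
In \eqref{eq:density} we have $\partial x/\partial p=w_j(x)/p$, so $U_j$ is $p$ times the transformed score:
\begin{equation}\label{eq:score}
\frac{\partial}{\partial p}\log f_{Y_j}(y;\bm\theta,p)=\frac{U_j(x)}{p}.
\end{equation}

The next lemma is the beta Stein identity. The point to notice is that its boundary terms vanish without any further assumption.

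\begin{lemma}\label{lem:unbiased}
If $\E|h_{kj}(X)|<\infty$ for $k=1,\ldots,5$, then $w_jf$ tends to zero at both endpoints of $(0,1)$, and $\E[U_j(X)]=0$.
\end{lemma}

\begin{proof}
The derivative $(w_jf)'=U_jf$ is integrable, so $w_jf$ has finite limits at $0$ and $1$, and $\E[U_j(X)]$ is their difference. A nonzero limit would make one of the integrals
\[
\int_0^1\frac{|w_j(x)|f(x)}{x}\,{\rm d}x=\E|h_{1j}(X)|,
\qquad
\int_0^1\frac{|w_j(x)|f(x)}{1-x}\,{\rm d}x=\E|h_{2j}(X)|
\]
infinite.
\end{proof}

For $\bm x=(x_{kj})\in\mathbb R^{10}$, define
\[
\bm M(\bm x)=\begin{pmatrix}x_{11}&-x_{21}\\ x_{12}&-x_{22}\end{pmatrix},
\qquad
\bm c(\bm x)=\begin{pmatrix}1+x_{31}+x_{41}+x_{51}\\ 1+x_{32}+x_{42}+x_{52}\end{pmatrix},
\]
and, when $\bm M(\bm x)$ is invertible, let $\bm\xi(\bm x)$ solve
\begin{equation}\label{eq:system}
\bm M(\bm x)\,\bm\xi(\bm x)+\bm c(\bm x)=\bm0.
\end{equation}
Write $\bm X=(h_{kj}(X))_{k,j}$ and $\overline{\bm X}=\bigl(n^{-1}\sum_{i=1}^nh_{kj}(X_i)\bigr)_{k,j}$. Solving the equations $\sum_iU_j(X_i)=0$, $j=1,2$, for the parameters gives the estimator
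\[
\widehat{\bm\theta}=(\widehat\alpha,\widehat\beta)^\top=\bm\xi(\overline{\bm X}).
\]
It may be assigned any fixed value when $\bm M(\overline{\bm X})$ is singular. \citet{Vila} write the same rational map $\bm\xi$ by elimination, with denominators $x_{21}$ and $\det\bm M(\bm x)/x_{21}$.

\begin{remark}\label{rem:zeros}
If $g_j'$ has zeros, their image under $g_j$ is a null set, so $U_j$ is defined almost everywhere. The function $\Phi(t)=g_j'(t)\,t\log(t)f(g_j(t))$ is continuously differentiable, and $\Phi'=[(U_jf)\circ g_j]\,g_j'$ where $g_j'\ne0$. Since $\Phi$ vanishes at the zeros of $g_j'$, its derivative vanishes at all but the countably many isolated ones. Substituting $x=g_j(t)$ shows that $w_jf$ is still an indefinite integral of $U_jf$, which is all that Lemma~\ref{lem:unbiased} uses.
\end{remark}

\section{The closed-form family indexed by $r$}\label{sec:family}

The family of \citet{Vila} corresponds to $D_1=D_2=(0,1)$ and
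\begin{equation}\label{eq:family}
g_1(t)=t,\qquad g_2(t)=(1-t^{1/s})^{1/r},\qquad r,s>0.
\end{equation}
We express its coefficients through
\begin{equation}\label{eq:L}
L(z)=-\frac{\log(1-z)}{z}=1+\frac z2+\frac{z^2}{3}+\cdots,\qquad 0<z<1.
\end{equation}
The series shows that $L$ is positive and strictly increasing, and that $L(z)\leqslant1-\log(1-z)$.

Set $z=x^r$. Then $h_{51}=\log x$ and $h_{52}=s\log(1-z)$. From $w_j=h_{5j}/h_{5j}'$ we get
\[
w_1(x)=x\log x,\qquad w_2(x)=-\frac{x^{1-r}-x}{r}\,\log(1-x^r).
\]
By \eqref{eq:stein}, the estimator does not depend on $s$, and we denote it by $\widehat{\bm\theta}_r$. Using $h_{3j}=w_j'-1-h_{5j}$, we find
\begin{equation}\label{eq:table}
\begin{aligned}
h_{11}&=\log x=-\frac{1-z}{r}\,L(1-z),\qquad & h_{12}&=\frac{1-z}{r}\,L(z),\\
h_{21}&=-x\,L(1-x), & h_{22}&=\frac{x(1-z)}{r(1-x)}\,L(z),\\
h_{31}&=0, & h_{32}&=-\frac{r-1+(1-rs)z}{r}\,L(z),\\
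h_{51}&=\log x, & h_{52}&=-sz\,L(z).
\end{aligned}
\end{equation}

\section{Asymptotic behavior of the estimators}\label{sec:asymptotics}

Let $\bm\mu=(\mu_{kj})$ and $\bm\Sigma$ be the mean and the covariance matrix of $\bm X$. The four conditions of \citet{Vila} are:
\begin{enumerate}[(i)]
\item every $h_{kj}(X)$ has a finite second moment;
\item $\bm\xi$ is continuously differentiable near $\bm\mu$;
\item the $2\times10$ Jacobian matrix $\bm A$ of $\bm\xi$ at $\bm\mu$ has rank two;
\item for $j=1,2$ and $p$ in an interval $[a,b]\subset(0,\infty)$, the derivative $\partial f_{Y_j}(y;\bm\theta,p)/\partial p$ exists for all $y$, and its absolute value is at most an integrable function $H_j(y)$ that is free of $p$.
\end{enumerate}
The first theorem is their Theorem~5.1 with the last two hypotheses removed.

\begin{theorem}\label{thm:general}
Assume (i) and (ii). Then (iii) holds, and
\[
\widehat{\bm\theta}\stackrel{\rm a.s.}{\longrightarrow}\bm\theta,
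\qquad
\sqrt n\,(\widehat{\bm\theta}-\bm\theta)\stackrel{\mathscr D}{\longrightarrow}N_2(\bm0,\bm A\bm\Sigma\bm A^\top).
\]
\end{theorem}

\begin{proof}
Differentiating \eqref{eq:system} with respect to $(x_{51},x_{52})$ gives
\[
\bm M(\bm\mu)\,\frac{\partial\bm\xi}{\partial(x_{51},x_{52})}(\bm\mu)=-\bm I_2.
\]
Thus $\bm M(\bm\mu)$ is invertible and $\bm A$ has rank two. Lemma~\ref{lem:unbiased} says that $\bm M(\bm\mu)\bm\theta+\bm c(\bm\mu)=\bm0$, so $\bm\xi(\bm\mu)=\bm\theta$. By (i), $\overline{\bm X}\to\bm\mu$ almost surely and $\sqrt n(\overline{\bm X}-\bm\mu)\to N_{10}(\bm0,\bm\Sigma)$ in distribution. The conclusions follow from the continuity of $\bm\xi$ and the delta method \citep[Theorem~3.1]{vdV}.
\end{proof}

The second theorem is their Theorem~5.2 without the restriction $\beta>1$. We no longer need condition (iv), but we prove it because it is part of their statement.

\begin{theorem}\label{thm:family}
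For the transformations \eqref{eq:family}, conditions (i)--(iv) hold for all $\alpha,\beta,r,s>0$ and every $[a,b]\subset(0,\infty)$.
\end{theorem}

\begin{proof}
The letter $C$ denotes finite constants depending only on $\alpha,\beta,r,s,a,b$. We use Bernoulli's inequality in the form
\begin{equation}\label{eq:bernoulli}
\min(1,q)\leqslant\frac{1-x^q}{1-x}\leqslant\max(1,q),\qquad 0<x<1,\quad q>0.
\end{equation}

\medskip
{\bf Proof of condition (i).}
By \eqref{eq:table}, \eqref{eq:bernoulli} and $h_{4j}=h_{2j}-h_{1j}$, each $h_{k1}$ is a bounded multiple of $L(1-x)$, and each $h_{k2}$ is a bounded multiple of $L(x^r)$. Put $\Lambda(x)=1-\log[x(1-x)]$ and $\varepsilon=\min(\alpha,\beta)/2$. Then
\begin{equation}\label{eq:bound}
|h_{kj}(x)|\leqslant C\Lambda(x),\qquad \Lambda^2(x)f(x)\leqslant C\,[x(1-x)]^{\varepsilon-1}.
\end{equation}
The first bound follows from $L(z)\leqslant1-\log(1-z)$ and \eqref{eq:bernoulli}. The second holds because $\Lambda^2(x)[x(1-x)]^{\varepsilon}$ is bounded. Its right side is integrable, which proves (i).

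\medskip
{\bf Proof of conditions (ii) and (iii).}
By the definition of $h_{2j}$ and the first row of \eqref{eq:table},
\[
h_{2j}=u\,h_{1j},\qquad h_{12}=-\rho\,h_{11},
\qquad\text{where}\quad
u(x)=\frac{x}{1-x},\quad \rho(x)=\frac{L(x^r)}{L(1-x^r)}.
\]
The numerator of $\rho$ increases and its denominator decreases, so $\rho$, like $u$, is strictly increasing. Let $X'$ be an independent copy of $X$. Since $h_{11}(x)=\log x<0$,
\begin{equation}\label{eq:det}
\begin{aligned}
\det\bm M(\bm\mu)&=\mu_{21}\mu_{12}-\mu_{11}\mu_{22}\\
&=\tfrac12\,\E\Bigl[\log(X)\log(X')\,\{u(X)-u(X')\}\,\{\rho(X)-\rho(X')\}\Bigr]>0.
\end{aligned}
\end{equation}
To check the second equality, expand the two differences. Up to sign, each of the four terms is a product of two independent variables of the form $h_{kj}(X)$ and $h_{k'j'}(X')$, which are integrable by (i). Also $\mu_{21}<0$, because $h_{21}<0$. Hence no denominator of the rational map $\bm\xi$ vanishes at $\bm\mu$, in either way of writing it. This proves (ii), and (iii) follows from Theorem~\ref{thm:general}.

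\medskip
{\bf Proof of condition (iv).}
For $y\notin(0,1)$, the density is zero for all $p$. Let $0<y<1$, $p\in[a,b]$ and $x=g_j(y^p)$. Since $w_j=x(1-x)(h_{1j}+h_{2j})$ and $|\log y|\geqslant1-y$, formulas \eqref{eq:density}, \eqref{eq:score} and \eqref{eq:bound} give
\[
\left|\frac{\partial f_{Y_j}(y;\bm\theta,p)}{\partial p}\right|
=\frac{|w_j(x)U_j(x)|f(x)}{p\,y\,|\log y|}
\leqslant C\,\frac{[x(1-x)]^{\varepsilon}}{y(1-y)}.
\]
Now apply \eqref{eq:bernoulli}. For $j=1$, we have $x\leqslant y^a$ and $1-x\leqslant C(1-y)$. For $j=2$, we have $x^r=1-y^{p/s}\leqslant C(1-y)$ and $1-x\leqslant C(1-x^r)\leqslant Cy^{a/s}$. In both cases $x(1-x)\leqslant C[y(1-y)]^\delta$, where $\delta=\min(1,a,1/r,a/s)$. We may therefore take the integrable function $H_j(y)=C[y(1-y)]^{\varepsilon\delta-1}$ on $(0,1)$.
\end{proof}

\begin{corollary}\label{cor:main}
For all $\alpha,\beta,r>0$, the estimator $\widehat{\bm\theta}_r$ is strongly consistent and asymptotically normal. If $\widehat r$ is chosen from a fixed finite set $\mathcal R\subset(0,\infty)$ by any measurable rule, such as the largest beta likelihood, then $\widehat{\bm\theta}_{\widehat r}$ is strongly consistent and $\sqrt n$-consistent.
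\end{corollary}

\begin{proof}
The first assertion follows from the two theorems. For the second, note that $\|\widehat{\bm\theta}_{\widehat r}-\bm\theta\|\leqslant\sum_{r\in\mathcal R}\|\widehat{\bm\theta}_r-\bm\theta\|$.
\end{proof}

\begin{remark}
The symmetrization in \eqref{eq:det} is Korkine's classical proof of Chebyshev's inequality; see \citet[Chapter~IX]{MPF}. It does not use the form of $f$, so it also applies to the empirical distribution. Thus $\det\bm M(\overline{\bm X})>0$ for every $r>0$ as soon as two observations differ, and the estimating equations have a unique solution. We do not claim that this solution is positive in every sample. By consistency, it is almost surely positive for all large $n$.
\end{remark}

\begin{remark}
The limit in Theorem~\ref{thm:general} is nondegenerate. Write $\bm M=\bm M(\bm\mu)$ and $\bm U=(U_1(X),U_2(X))^\top$. Differentiating \eqref{eq:system} at $\bm\mu$ in the direction $\bm X-\bm\mu$ gives $\bm M\bm A(\bm X-\bm\mu)=-\bm U$, and hence the usual sandwich formula
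\[
\bm A\bm\Sigma\bm A^\top=\bm M^{-1}\,\E[\bm U\bm U^\top]\,(\bm M^{-1})^\top.
\]
If $\bm\lambda^\top\bm U=0$ almost surely, then $(\lambda_1w_1+\lambda_2w_2)f$ is constant by \eqref{eq:stein}, and the constant is zero by Lemma~\ref{lem:unbiased}. It follows that $\bm\lambda^\top\bm M=\bm0^\top$, so $\bm\lambda=\bm0$.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

The limit theory of the $r$-family reduces to three steps: Lemma~\ref{lem:unbiased} gives unbiasedness, \eqref{eq:bound} gives finite variances, and \eqref{eq:det} gives nonsingularity. None of them takes a limit or a derivative under an expectation, and none distinguishes $\beta>1$ from $\beta\leqslant1$. The latter range contains six of the nine parameter settings simulated by \citet{Vila}. Corollary~\ref{cor:main} provides, on the whole parameter space, the $\sqrt n$-consistent starting value that their one-step estimator requires.

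\end{document}
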